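\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\P{{\bf P}}
\def\IZ{{\bf Z}}
\def\eff{{\rm eff}}

\begin{document}

\baselineskip=18pt

\begin{center}
\Large\bf
A Short Proof of the Diffusion Limit

behind Non-Reversible MCMC Tempering
\end{center}

\centerline{(Claude. Autonomous unpublished manuscript)}

\bigskip

\section{Introduction}

Tempering algorithms help Markov chain Monte Carlo (MCMC) samplers to travel
between modes by moving along a ladder of temperatures
\cite{mcmcmc,marinari}.  Their non-reversible versions keep going in one
direction along the ladder until a move is rejected \cite{okabe,syed}.
Roberts and Rosenthal~\cite{RR} showed, in the framework of
\cite{atchade,sectemper}, that this gains about 42\% in efficiency once both
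versions are optimally tuned.  Their comparison rests on a Brownian limit
theorem for a ``double-birth-death'' chain \cite[Theorem~1]{RR}.

Such limits are usually deduced from a more general limit theorem.  The proof
in \cite{RR} cuts the path into regeneration cycles and computes the moments
of a cycle.  It then quotes a central limit theorem for regenerative
increments \cite{janson} and a functional limit theorem for stopped sums
\cite{gutjanson}.  The other standard route adds a bounded correction to
obtain a martingale \cite{gordin}, and quotes the martingale functional central
limit theorem \cite[Section~18]{billingsley}.  The closest work of that kind is
by Kager~\cite{kager}.  In dimension one, his Propositions~3.1 and~3.2 already
give the volatility and the correction for the case $B=0$ below.

In this paper, we prove the full theorem without quoting a central limit
theorem of any kind, and without a tightness argument.  We shift the two rows
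of the state space against each other, and observe that the chain then
becomes {\it exactly} a Brownian motion sampled at times with i.i.d.\ gaps.
The gambler's ruin formulae give the transition probabilities and the mean
gap, and the law of large numbers does the rest.

Sampling Brownian motion at the exits from randomly chosen intervals is
Skorokhod's idea \cite{skorokhod}, and our last step is the one in the
classical embedding proof of Donsker's theorem \cite[Section~8.1]{durrett}.
The method was extended to martingales in \cite{strassen}, and applied to the
related telegraph process in \cite{griego,nguyen}.  Our contribution is an
explicit embedding of this chain, one step at a time.  Its gaps are i.i.d.\
although the increments of the chain are dependent, so it needs no general
embedding theorem and no renewal theory.

We first state (Section~\ref{sec-model}) the diffusion limit
(Theorem~\ref{mainthm}).  We then recall (Section~\ref{sec-temper}) how it
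yields the speed-up for tempering (Corollary~\ref{speedup}).  The proof
(Section~\ref{sec-proof}) can be read directly after the statement.

\section{The Double-Birth-Death Chain}
\label{sec-model}

Fix $A,B \ge 0$ and $C>0$ with $A+B+C=1$.  The chain $\{(X_n,Y_n)\}$ of
\cite{RR} lives on the two rows $\IZ \times \{+1,-1\}$, and moves by
\begin{equation}\label{chain}
(x,y) \ \longrightarrow \
\begin{cases}
(x+y,\,y) & \text{with probability } A, \\
(x-y,\,y) & \text{with probability } B, \\
(x,\,-y)  & \text{with probability } C.
\end{cases}
\end{equation}
Thus $X_n$ is a position and $Y_n$ is a direction.  Below, volatility means
variance per unit time, and weak convergence of processes is in the Skorokhod
space $D[0,\infty)$.  We shall prove:

\begin{theorem}[{\cite[Theorem~1]{RR}}]
\label{mainthm}
Start the chain \eqref{chain} from any initial distribution, and set
$Z_{M,t} = X_{\lfloor Mt \rfloor}/\sqrt{M}$ for $t \ge 0$.  The weak limit of
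$Z_{M,\cdot}$ as $M\to\infty$ exists, and is driftless Brownian motion with
volatility
$$
v \ = \ \frac{(A-B)^2}{C} + A + B \, .
$$
In particular, $Z_{M,t}$ has limiting distribution $N(0,vt)$ for every $t>0$.
\end{theorem}

Two cases matter for tempering.  Write $a=A+B$ for the probability that the
position changes.  Then
\begin{equation}\label{cases}
v = a \quad \text{if } A=B \, ,
\qquad\qquad
v = \frac{a}{1-a} \quad \text{if } B=0 \, .
\end{equation}

The idea of the proof is easiest to see when $B=0$.  Put $r=A/C$, and draw the
state $(x,y)$ at the point $x+ry/2$ of the real line.  Facing in direction
$y$, the chain now jumps forward by $1$ with probability $A=r/(1+r)$, and
backward by $r$ with probability $C=1/(1+r)$.  This is just how Brownian
motion leaves the interval $(-r,1)$, and the mean time it takes is $r=v$.
For $B>0$, we only need to add one coin toss per step.

\section{Consequences for Tempering Algorithms}
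\label{sec-temper}

We adopt the high-dimensional model of \cite[Section~4]{RR}, which builds on
\cite{atchade,sectemper}.  At temperature spacing $\ell>0$, the acceptance
rate is $a = 2\,\Phi(-c\ell/2)$, where $c>0$ depends on the target and $\Phi$
is the standard normal distribution function.  The temperature index follows
\eqref{chain}, with $A=B=a/2$ in the reversible case, and with $A=a$ and $B=0$
in the non-reversible case.  Efficiency is measured by $\eff(\ell)=\ell^2 v$.
Theorem~\ref{mainthm} then gives the comparison of \cite{RR}, to which we add
a check that the optima are unique.

\begin{corollary}[{\cite[Theorems~4 and~5, Corollary~6]{RR}}]
\label{speedup}
In this model:
\hfil\break (i) The reversible efficiency is
$4c^{-2} \, a \, [\Phi^{-1}(a/2)]^2$.  Its unique maximiser is
$\ell \doteq 2.38/c$, where $a \doteq 0.234$ and $\eff(\ell) \doteq 1.33/c^2$.
\hfil\break (ii) The non-reversible efficiency is
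$4c^{-2} \, \frac{a}{1-a} \, [\Phi^{-1}(a/2)]^2$.  Its unique maximiser is
$\ell \doteq 1.73/c$, where $a \doteq 0.387$ and $\eff(\ell) \doteq 1.89/c^2$.
\hfil\break The second maximum exceeds the first by between 42\% and 43\%.
\end{corollary}

\begin{proof}
Put $s = c\ell/2 = -\Phi^{-1}(a/2)$.  Both formulae follow from
\eqref{cases}.  With $\varphi=\Phi'$ and $h(s)=\varphi(s)/\Phi(-s)$, the
derivatives of $\log \eff$ with respect to $s$ are $[2-g_1(s)]/s$ and
$[2-g_2(s)]/s$ respectively, where $g_1(s)=s\,h(s)$ and
$g_2(s)=s\,h(s)/(1-a)$.  Each $g_i$ is strictly increasing, because
$$
\frac{1}{h(s)} \ = \ \int_0^\infty e^{-su-u^2/2} \, du
\qquad \text{and} \qquad
\frac{1-a}{s} \ = \ 2\int_0^1 \varphi(su) \, du
$$
are strictly decreasing.  So a root of $g_i=2$ is the unique maximiser.
Numerical evaluation gives $g_1(1.190)<2<g_1(1.191)$ and
$g_2(0.8642)<2<g_2(0.865)$, and substituting these ranges of $s$ gives the
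stated values.
\end{proof}

\section{Proof of Theorem~\ref{mainthm}}
\label{sec-proof}

Besides scaling and path continuity, we use two textbook facts about a standard
Brownian motion $W$ (see e.g.\ \cite[Sections~7.3 and~7.5]{durrett}).

{\it Strong Markov property.}  If $T$ is a finite stopping time, then
$W(T+\cdot)-W(T)$ is a standard Brownian motion independent of the past up to
time $T$.  By symmetry, this remains true after multiplying it by a sign
determined by that past.  (The past may include extra random variables
independent of $W$, as one sees by conditioning on them.)

{\it Gambler's ruin.}  For $d \ge 0$, the first time that $W$ is in $\{-d,1\}$
has mean $d$, and at that time $W=-d$ with probability $1/(1+d)$.

\begin{lemma}
\label{embed}
Suppose $A \ge B$, and let $r=(A-B)/C$.  The chain \eqref{chain}, with any
initial distribution, can be constructed together with a standard Brownian
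motion $W$ and times $0=T_0 \le T_1 \le \ldots$, so that the gaps
$T_{n+1}-T_n$ are i.i.d.\ with mean $v$, and
\begin{equation}\label{identity}
X_n + \frac{r}{2}\,Y_n \ = \ X_0 + \frac{r}{2}\,Y_0 + W(T_n)
\qquad \text{for all } n \ge 0 \, .
\end{equation}
\end{lemma}

\begin{proof}
Take $(X_0,Y_0)$ independent of $W$.  Given $T_n$ and $(X_n,Y_n)=(x,y)$, toss a
new independent coin, which shows heads with probability $2B$ and tails with
probability $1-2B = C(1+r)$.  Let $d=1$ for heads and $d=r$ for tails.  Run
$$
U(s) \ = \ y \, [\, W(T_n+s)-W(T_n) \,]
$$
until the first time $\tau \ge 0$ that it is in $\{-d,1\}$.  Set
$T_{n+1}=T_n+\tau$, and choose the next state as follows:
$$
\begin{array}{l|c|c}
\text{outcome} & (X_{n+1},Y_{n+1}) & \text{probability} \\ \hline
\text{heads, and } U(\tau)=-1 & (x-y,\,y) & 2B \cdot \frac12 = B \\[2pt]
\text{tails, and } U(\tau)=-r & (x,\,-y)  & C(1+r) \cdot \frac{1}{1+r} = C \\[2pt]
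U(\tau)=1                     & (x+y,\,y) & 1-B-C = A
\end{array}
$$
By the strong Markov property, $U$ is a standard Brownian motion, and $U$, the
new coin, and the past up to $T_n$ are independent.  So gambler's ruin gives
the last column, conditionally on that past, and we have constructed the chain
\eqref{chain}.  For the same reason the gaps are i.i.d., with mean
$$
2B \cdot 1 + C(1+r) \cdot r \ = \ 2B + (A-B) + \frac{(A-B)^2}{C} \ = \ v \, .
$$
Finally, in the three rows of the table, $x+ry/2$ changes by $-y$, $-ry$ and
$y$ respectively.  In each row this equals $y\,U(\tau) = W(T_{n+1})-W(T_n)$,
and summing gives \eqref{identity}.
\end{proof}

No case is excluded here.  If $A=B$, then $r=0$, so tails simply gives
$\tau=0$ and a change of direction.  It remains to replace $T_n$ by $vn$.

\begin{proof}[Proof of Theorem~\ref{mainthm}]
Replacing $Y_n$ by $-Y_n$ interchanges $A$ and $B$, and changes neither $X_n$
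nor $v$.  So we may assume $A \ge B$ and use Lemma~\ref{embed}.  Let
$W_M(t)=W(Mt)/\sqrt{M}$, which is a standard Brownian motion for every $M$,
and let $\theta_M(t)=T_{\lfloor Mt \rfloor}/M$.  By \eqref{identity},
\begin{equation}\label{close}
\sup_{t \ge 0} \, \big| Z_{M,t} - W_M(\theta_M(t)) \big|
\ \le \ \frac{|X_0|+r}{\sqrt{M}} \ \to \ 0 \, .
\end{equation}

Fix $L>0$.  The strong law of large numbers gives $T_n-vn=o(n)$ almost surely.
Hence $\max_{n \le ML}|T_n-vn|=o(M)$, and so
$\Delta_M := \sup_{t \le L}|\theta_M(t)-vt| \to 0$ almost surely.  Since $W_M$
has the same law as $W$, for $\epsilon>0$ and $0<\delta<1$ we have
\begin{multline*}
\P\Big( \sup_{t \le L} \big|W_M(\theta_M(t))-W_M(vt)\big| > \epsilon \Big) \\
\le \ \P(\Delta_M>\delta) \ + \
\P\Big( \sup_{\substack{0 \le s,u \le vL+1 \\ |s-u| \le \delta}}
|W(s)-W(u)| > \epsilon \Big) \, .
\end{multline*}
Let $M\to\infty$ and then $\delta \searrow 0$.  The first term vanishes in the
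first limit.  The second vanishes in the second limit, because $W$ is
uniformly continuous on $[0,vL+1]$.  Together with \eqref{close}, this shows
that for every $L$,
$$
\sup_{t \le L} \, \big| Z_{M,t} - W_M(vt) \big| \ \to \ 0
\qquad \text{in probability.}
$$
Hence the Skorokhod distance between $Z_{M,\cdot}$ and $W_M(v\,\cdot)$ also
tends to $0$ in probability.  But for every $M$, the process $W_M(v\,\cdot)$ is
itself a driftless Brownian motion with volatility $v$, and
$W_M(vt) \sim N(0,vt)$.  Both claims follow.
\end{proof}

\end{document}
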